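# A finite noise threshold for active rotators on scale-free networks in mean-field theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** On scale-free networks, uniformly rotating phase oscillators stay synchronized at arbitrarily strong noise. We ask whether the same is true of active rotators. We study the mean-field Fokker–Planck equation of an uncorrelated network with finitely many degrees, without any moment closure. For each excitability $a>0$ and sufficiently strong noise, we locate the boundary of the oscillatory region up to an arbitrarily small relative error, uniformly in the degree distribution and the coupling. On one side every solution approaches the set of stationary states. On the other side a periodic solution exists. It follows that, for power-law degrees with exponent $2<\gamma<3$, the critical noise stays bounded as the degree cutoff is removed. It then grows like $a^{-(3-\gamma)/(\gamma-2)}$ as $a\to0$, with an explicit constant. At strong noise, no degree distribution oscillates at a larger excitability than the best regular network. With $q$ widely separated degrees and strong coupling, however, increasing noise can extinguish the oscillation $q$ times.

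## 1 Introduction

Noise and coupling can make excitable elements fire in a common rhythm, and still stronger noise destroys that rhythm. The active rotators of Shinomoto and Kuramoto [1] are a standard model of both effects. A parameter $a$ interpolates between uniform rotation at $a=0$ and excitability at $a>1$.

On a complex network, the amount of noise that the rhythm tolerates depends on the degrees $k$. For $a=0$ and coupling $\kappa$ per link, mean-field theory gives oscillations up to the noise intensity [3]

$$D_K=\frac{\kappa\langle k^2\rangle}{2\langle k\rangle}.\tag{1}$$

This diverges on scale-free networks, in analogy with the vanishing coupling threshold of the Kuramoto model [4,5]. Sonnenschein, Zaks, Neiman and Schimansky-Geier [2] studied $a>0$ in a Gaussian approximation. On binary networks they found that the critical noise again grows with the degree variance, after an initial dip in the excitable regime. We ask whether this growth continues without bound.

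It does not, however small $a>0$ is. Heuristically, at strong noise only the hubs are locked to the mean field and drive it around the circle. The far more numerous nodes of low degree are weakly polarized by their nonuniform rotation, and this suffices to pin the mean field. We turn this picture into a criterion for all degree distributions.

The closest rigorous work is by Giacomin, Pakdaman, Pellegrin and Poquet [6]. For all-to-all coupling at a fixed ratio of coupling to noise, they perturb the circle of synchronized states and derive a phase equation on it. The single-degree case of our threshold is theirs. Their reduction is local in phase space, and its range of validity depends on that ratio. Our question requires all initial conditions and all ratios at once, since a heterogeneous network contains arbitrarily small and arbitrarily large effective couplings.

Heterogeneous systems have been treated by other means. Hindes and Myers [7] computed bifurcation diagrams of the noiseless forced Kuramoto model with Lorentzian frequencies on power-law networks with fixed cutoffs. Distributed couplings were studied in the Gaussian approximation in [8]. Kobayashi and Kori [9] observed, in another phase model, that incoherent input can halt the hubs.

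Our method uses two ideas from nonequilibrium thermodynamics. One is the splitting of the current into a housekeeping part and an excess part [10]. The other is the geometric formula for slowly pumped currents [11,12]. We prove a bound on the error of that formula which is uniform in the strength and speed of the driving, and we use it to construct Lyapunov functions.

Sections 2 and 3 describe the model and state the criterion. Section 4 treats a single degree class, and Section 5 closes the feedback loop and completes the proof. Section 6 applies the criterion to regular, binary and scale-free networks.

## 2 Model

The phases obey

$$\dot\phi_i=1-a\sin\phi_i+\kappa\sum_{j\sim i}\sin(\phi_j-\phi_i)+\sqrt{2D}\,\dot B_i ,\tag{2}$$

where the sum runs over the neighbours of $i$ and the $B_i$ are independent Brownian motions. We take $a,\kappa,D>0$. The factor $1/N$ used in [2] is absorbed into $\kappa$.

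Angular brackets denote averages over the degree distribution $P(k)$, which is supported on finitely many positive integers. None of the constants in Sections 3–5 depends on that support. Scale-free networks are reached by sending a cutoff to infinity.

## 3 Mean-field theory

All our results concern the mean-field equation derived from (2) in [2]. The phase density $\rho_k$ of the nodes of degree $k$ satisfies

$$\partial_t\rho_k=D\,\partial_\phi^2\rho_k-\partial_\phi\big[(1-a\sin\phi+\kappa kR\sin(\Theta-\phi))\rho_k\big],\tag{3}$$

where

$$Z=Re^{i\Theta}=\frac{\langle kz_k\rangle}{\langle k\rangle},\qquad z_k=\int e^{i\phi}\rho_k\,d\phi .$$

This is a finite parabolic system with bounded smooth drift. Initial densities in $L^2$ give global solutions that depend continuously on the data. The solutions are smooth and positive for $t>0$, and they lie in a common compact subset of $C^2$ for $t\ge t_0>0$.

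We call the network *quiescent* if every solution approaches the set of stationary solutions. This excludes all nonconstant periodic solutions, stable or not. The critical noise $D_c$ is the supremum of the $D$ at which the network is not quiescent, with $D_c=0$ if there are none.

In terms of modified Bessel functions, put

$$f(x)=\frac{I_1(x)}{I_0(x)},\qquad \Gamma(x)=1-\frac1{I_0(x)^2}.\tag{4}$$

The function $f(x)/x=\sum_l 2/(x^2+j_{0,l}^2)$, where the $j_{0,l}$ are the positive zeros of $J_0$, decreases strictly from $1/2$ to $0$. For $D<D_K$ there is therefore a unique $r>0$ with

$$\langle k\rangle r=\langle kf(\kappa kr/D)\rangle.\tag{5}$$

This is the order parameter at $a=0$. Define

$$A=\frac{\langle\Gamma(\kappa kr/D)\rangle}{\langle f(\kappa kr/D)\rangle},\tag{6}$$

and set $r=A=0$ for $D\ge D_K$.

**Theorem 1.** *For every $a>0$ and $\varepsilon\in(0,1)$ there is $D_0(a,\varepsilon)$ such that the following holds for all $D\ge D_0$, all $\kappa$ and all $P$.*

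*(i) If $a\ge(1+\varepsilon)A$, the network is quiescent.*

*(ii) If $a\le(1-\varepsilon)A$, there is a periodic solution on which $|R/r-1|\le\varepsilon$ and $Z$ circles the origin once per period. Its period is within $\varepsilon$ of $2\pi(1-a^2/A^2)^{-1/2}$.*

For the limit $a\to0$ we need to know how $D_0$ depends on $a$.

**Theorem 2.** *There are an absolute constant $L$ and, for $\lambda>0$ and $\varepsilon\in(0,1)$, numbers $D_1(\lambda,\varepsilon)$ with the following property. Suppose that for every $s>0$, with $x=sk$ and $y=\min(x,1)$,*

$$a\langle y\rangle\ge L\langle y^2\rangle\qquad\text{or}\qquad\langle\min(x^4,x)\rangle\ge\lambda\langle y^2\rangle .\tag{7}$$

*Then (i) and (ii) hold for all $\kappa$ and all $D\ge(1+a)D_1$.*

Hölder's inequality gives $\langle y^2\rangle^3\le\langle y\rangle^2\langle y^4\rangle$. Hence (7) always holds with $\lambda=(a/L)^2$, and Theorem 2 implies Theorem 1.

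For the proof we use $Dt$ as the time variable and set

$$\nu=1/D,\qquad b=a\nu,\qquad g_k=\kappa k\nu,\qquad \eta=\nu+b .$$

Throughout, $\eta$ is small. Write $\mathbf e=e^{i\phi}$ and $H\cdot\mathbf e=\operatorname{Re}(\bar H\mathbf e)$. For functions of $\phi$, a prime denotes $\partial_\phi$. Each degree class then obeys

$$\partial_t\rho=-J',\qquad J=\big(\nu+(H\cdot\mathbf e)'\big)\rho-\rho',\tag{8}$$

with the local field $H=b+g_kZ$.

## 4 Quasi-static approximation

In this section the field $H(t)$ in (8) is arbitrary. All constants, including those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, are absolute. We write

$$X=H-b,\quad x=|X|,\quad y=\min(x,1),\quad [H]=1+|H|,\quad \hat H=H/|H|,$$

with $\hat 0=1$. We also use $z=\int\mathbf e\rho$, $\|h\|_\rho^2=\int|h|^2\rho$ and $\mathrm{KL}(\rho|\sigma)=\int\rho\log(\rho/\sigma)$.

### 4.1 Stationary densities

For a positive density $\rho$, put $j(\rho)=(\int\rho^{-1})^{-1}\le(2\pi)^{-2}$ and $\tau(\rho)=j(\rho)/\rho$. The function $\tau(\rho)$ is again a probability density. For constant $H$, the stationary density of (8) is

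$$\sigma_H(\phi)\propto e^{H\cdot\mathbf e(\phi)}\int_0^{2\pi}e^{-\nu s-H\cdot\mathbf e(\phi+s)}\,ds .\tag{9}$$

Since $\int J/\rho=2\pi\nu$, its current is $2\pi\nu j(\sigma_H)$. Set $\tau_H=\tau(\sigma_H)$.

Let $\mu_H\propto e^{H\cdot\mathbf e}$ be the von Mises density, so that $\mu_H\asymp[H]^{1/2}\exp(-|H||\mathbf e-\hat H|^2/2)$. By (9), $\sigma_H\asymp\mu_H$ and $\tau_H\asymp\mu_{-H}$. Under any density comparable to $\mu_{\pm H}$, the mean of $\mathbf e$ is $\pm\hat H+O([H]^{-1/2})$. Differentiating (9) and the normalizations therefore gives

$$\nabla_H\log\sigma_H=\mathbf e-\hat H+O([H]^{-1/2}),\qquad \nabla_H\log\tau_H=-\mathbf e-\hat H+O([H]^{-1/2}).\tag{10}$$

The Fourier coefficients of $\sigma_H$ satisfy the Bessel recursion, whence

$$F(H):=\int\mathbf e\,\sigma_H=\hat Hf_\nu(|H|),\qquad f_\nu=I_{1-i\nu}/I_{-i\nu}.\tag{11}$$

At infinity, $f_\nu(s)=1-(1-2i\nu)/(2s)+O(s^{-2})$. The Bessel expansion behind this is uniform for $s$ in a complex sector and $\nu$ in a complex disc [16], so it can be differentiated in both variables.

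Since $f_0=f$ has positive derivative, for small $\nu$ we obtain $\partial_s|f_\nu|\asymp(1+s)^{-2}$, $\arg f_\nu=O(\nu)$ and $\partial_s\arg f_\nu=O((1+s)^{-2})$. Thus $F$ is a diffeomorphism onto the open unit disc, $1-|F(H)|\asymp[H]^{-1}$, and the derivative of $F^{-1}$ at $F(H)$ is $O([H]^2)$.

For $X=xe^{i\Theta}$ we have the expansions

$$\bar XF(b+X)=xf(x)+i\nu\Gamma(x)+b\big(xf'(x)\cos\Theta-if(x)\sin\Theta\big)+O\big(\eta(\nu y^2+by)\big),\tag{12}$$

$$F(b+X)-F(b)=f(x)e^{i\Theta}+O(\eta y).\tag{13}$$

Both remain valid after one application of $\partial_\Theta$ or $x\partial_x$. They are Taylor expansions in $(\nu,b)$. The left side of (12) equals $xF(x+be^{-i\Theta})$. For $x\le2$ it is smooth and divisible by $x$, and by $x^2$ if $b=0$. The left side of (13) is likewise divisible by $x$. For $x\ge2$ the required derivatives are bounded, by the expansion of $f_\nu$.

To identify the coefficient of $\nu$ in (12), integrate the stationary current over the circle. This gives $x\operatorname{Im}f_\nu(x)=\nu(1-4\pi^2j(\sigma_x))$. Moreover, $4\pi^2j(\mu_x)=I_0(x)^{-2}$, and $\operatorname{Re}f_\nu$ is even in $\nu$.

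### 4.2 Deviations from stationarity

Following [10], we remove the housekeeping current and put $\tilde J=J-2\pi\nu j(\rho)$. Then $\partial_t\rho=-\tilde J'$ and $\int\tilde J\tau(\rho)=0$. Define

$$E=\int\tilde J^2/\rho,\qquad S=2\pi\int\tilde J\,\tau_b .\tag{14}$$

Both vanish at $\rho=\sigma_H$. For any test function $h$ we have $|\frac d{dt}\int h\rho|\le\|h'\|_\rho\sqrt E$, and in particular $|\dot z|\le\sqrt E$.

Let $\tilde\sigma_H$ be the probability density proportional to $\sigma_be^{X\cdot\mathbf e}$. From $\sigma_b'/\sigma_b=\nu+(b\cdot\mathbf e)'-2\pi\nu\tau_b$ we get

$$\big(\log(\tilde\sigma_H/\rho)\big)'=\tilde J/\rho+2\pi\nu(\tau(\rho)-\tau_b).\tag{15}$$

Integration against $\tilde J$ gives the energy balance

$$\frac d{dt}\mathrm{KL}(\rho|\sigma_b)-X\cdot\dot z=-E+\nu S .\tag{16}$$

**Lemma 1.** *Let $\rho$ be a smooth positive density, $H\in\mathbb C$, and $d=\|\sqrt\rho-\sqrt{\sigma_H}\|_2$. Then:*

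*(a) $\|\tau(\rho)-\tau_H\|_\rho+\|\rho-\sigma_H\|_1\lesssim\sqrt E$ and $d^2\lesssim\min(E/[H],1)$.*

*(b) $|\int h(\rho-\sigma_H)|\lesssim\|h'\|_\infty(\sqrt E+E)/[H]$.*

*(c) $S=\operatorname{Im}[\bar X(F(H)-z)]+O(\eta(y\sqrt E+E))$.*

*(d) $\mathrm{KL}(\rho|\tilde\sigma_H)\lesssim E+\nu^2y^2$.*

*Proof.* (a) Put $u=\sqrt{\rho/\sigma_H}$, $I=4\|u'\|_{\sigma_H}^2$ and $j_H=j(\sigma_H)$. Let $u_-\le1\le u_+$ be the extreme values of $u$. By Cauchy–Schwarz, $j_H(u_+-u_-)^2\le I/16$.

Among the multiples of $1/\rho$, the one closest to $\tau_H$ in $\|\cdot\|_\rho$ is $\tau(\rho)$. Hence, as in the Shisha–Mond inequality [15],

$$\|\tau_H-\tau(\rho)\|_\rho^2\le\Big\|\tau_H-\frac{j_Hu_+u_-}{\rho}\Big\|_\rho^2=j_H\int\tau_H\Big(u-\frac{u_+u_-}u\Big)^2\le\frac I{16}.$$

Since $\tilde J/\rho=-2u'/u+2\pi\nu(\tau_H-\tau(\rho))$, it follows that $I\asymp E$. Also $j(\rho)/j_H\in[u_-^2,u_+^2]$, so $|j(\rho)-j_H|\lesssim\sqrt E$.

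Next we show

$$\operatorname{Var}_{\mu_H}(u)\lesssim[H]^{-1}\|u'\|_{\mu_H}^2 .\tag{17}$$

Muckenhoupt's inequality [13] states that $\int_0^\pi(u-u(0))^2w\le4B\int_0^\pi u'^2w$, where $B=\sup_\ell\int_\ell^\pi w\int_0^\ell w^{-1}$. Take $w=e^{|H|\cos\phi}$. Since $\cos s-\cos t\ge2(t-s)^2/\pi^2$ for $0\le s\le t\le\pi$, we have $B\lesssim[H]^{-1}$. Applying this on both half circles proves (17).

Inequality (17) also holds for $\sigma_H\asymp\mu_H$. The bounds $d^2\le2\operatorname{Var}_{\sigma_H}(u)$ and $\|\rho-\sigma_H\|_1\le2d$ now complete (a).

(b) Subtract from $h$ its value at $\arg H$, and use

$$\Big|\int h(\rho-\sigma_H)\Big|\le2\|h\|_{\sigma_H}d+\|h\|_\infty d^2 .\tag{18}$$

(c) Integrating by parts in (14), with $\tau_b'/\tau_b=-\sigma_b'/\sigma_b$, gives

$$S=-\operatorname{Im}\Big[\bar X\int2\pi\tau_b\,\mathbf e\,\rho\Big]+4\pi^2\nu Q(\rho),\qquad Q(\rho)=\int\rho\tau_b^2-j(\rho)=\|\tau_b-\tau(\rho)\|_\rho^2 .$$

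Subtract the same identity at $\rho=\sigma_H$, where $S=0$. The function $(2\pi\tau_b-1)\mathbf e$ has derivative $O(b)$, so (b) bounds its contribution by $O(b(y\sqrt E+E))$.

It remains to show $|Q(\rho)-Q(\sigma_H)|\lesssim y\sqrt E+E$. For $x\ge1$ this follows from the first expression for $Q$. For $x\le1$ it follows from the second, together with (a) and $\|\tau_b-\tau_H\|_\infty\lesssim x$. The same two cases give $Q(\rho)\lesssim y^2+E$.

(d) Let $I_\mu=\|(\log(\rho/\mu_H))'\|_\rho^2$. Expanding the square and integrating by parts gives $\int\rho'^2/\rho\le I_\mu+2|H|$, so $\|\rho\|_\infty\lesssim([H]+I_\mu)^{1/2}$. By (17) and (18), applied to $\mu_H$, we have $\int(|H|-H\cdot\mathbf e)\rho\lesssim1+I_\mu$. Since $\max\mu_H\asymp[H]^{1/2}$, these two bounds yield $\mathrm{KL}(\rho|\mu_H)\lesssim1+I_\mu$.

This is a defective logarithmic Sobolev inequality. Together with the Poincaré inequality (17), it implies the tight one, $\mathrm{KL}(\rho|\mu_H)\lesssim I_\mu$. The latter persists, up to a constant, for any reference density comparable to $\mu_H$. These are the lemmas of Rothaus and of Holley and Stroock [14, Section 5.1]. We apply this to $\tilde\sigma_H$ and conclude with (15) and $Q\lesssim y^2+E$. ∎

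### 4.3 The pumped current

The term $\nu S$ in (16) has no sign. We show that it is a line integral, up to a time derivative and a quadratic error.

For $K\in\mathbb C$ define a periodic function $\psi_K$ by

$$\psi_K'=2\pi(\tau_b-\tau_K),\qquad \int\psi_K\sigma_K=0 .$$

Then $\|\psi_K\|_\infty\lesssim\min(|K-b|,1)$. Define a one-form $\beta$ on the $K$-plane by $\beta(\dot K)=\int\psi_K\,\partial_t\sigma_K$.

Let $\mathbb T_\pm=\{\phi:\pm\hat K\cdot\mathbf e\ge0\}$. If $|H_1-K|\le[K]/4$, then $\tau_{H_1}\lesssim e^{-c|K|}$ on $\mathbb T_+$ and $\sigma_{H_1}\lesssim e^{-c|K|}$ on $\mathbb T_-$. For such $H_1$,

$$\Big|\int\psi_K\nabla\sigma_{H_1}\Big|\lesssim\min(|K-b|,[K]^{-1}).\tag{19}$$

For bounded $K$ this is immediate. For large $K$, the derivative $\psi_K'$ is bounded on $\mathbb T_+$. Hence $\psi_K$ differs from its value at $\arg H_1$ by $O(|\mathbf e-\hat H_1|)$, and (10) gives (19).

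**Lemma 2.** *We have $|d\beta|\lesssim e^{-c|K|}$. Let $K(t)$ be a $C^1$ curve, and put*

$$\mathcal R=S-\frac d{dt}\int\psi_K\rho-\beta(\dot K),\qquad \delta=\frac{|H-K|}{[K]} .$$

*Whenever $\delta\le1/4$,*

$$|\mathcal R|\lesssim(\sqrt E+\delta)\big(\sqrt E+e^{-c|K|}|\dot K|\big)+[K]^{-1/2}|\dot K|\min(E/[K],1).\tag{20}$$

*Proof.* Let $h$ be $\partial_t\psi_K$ minus its value at $\arg K$. By (10), $|h|\lesssim[K]^{-1/2}|\dot K|$ everywhere and $|h|\lesssim e^{-c|K|}|\dot K|$ on $\mathbb T_+$. Hence $\|h\|_{\sigma_{H_1}}\lesssim e^{-c|K|}|\dot K|$ for $|H_1-K|\le[K]/4$. Since $d\beta=\int d\psi_K\wedge d\sigma_K$ and $|\nabla\sigma_K|\lesssim\sigma_K$, the first assertion follows.

Differentiating $\int\psi_K\rho$ and the identity $\int\psi_K\sigma_K=0$ gives, for any $\delta$,

$$\mathcal R=2\pi\int\tau_K\tilde J-\int h(\rho-\sigma_K).\tag{21}$$

The first integral is at most $\sqrt E\,\|\tau_K-\tau(\rho)\|_\rho$ in modulus. By Lemma 1(a),

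$$\|\tau_K-\tau(\rho)\|_\rho\le\|\tau_H-\tau(\rho)\|_\rho+\|\tau_K-\tau_H\|_{\sigma_H}+\|\tau_K-\tau_H\|_\infty d\lesssim\sqrt E+\delta .$$

Here the middle term is $O(e^{-c|K|}|H-K|)$, and the supremum norm is $O([K]^{1/2})$.

In the second integral of (21), the part $\int h(\rho-\sigma_H)$ is bounded by (18). The part $\int h(\sigma_H-\sigma_K)$ is $O(|H-K|e^{-c|K|}|\dot K|)$. ∎

Although $\beta$ is not closed, it has a primitive along any curve without loops. The next lemma exploits this.

Let $\vartheta_\pm(\ell)$, $\ell>0$, be Lipschitz functions of $\log\ell$ with an absolute constant, such that $|\vartheta_+|\le\pi/6$ and $|\vartheta_--\pi|\le\pi/6$. For $K=b+\ell e^{i\vartheta}$, let $\alpha(K)$ be the angular distance from $\vartheta$ to $\{\vartheta_+(\ell),\vartheta_-(\ell)\}$. Set $\alpha(b)=0$.

**Lemma 3.** *There is a functional $W(\rho)$, bounded when $|z|$ stays away from $1$, such that every solution of (8) satisfies*

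$$|S-\dot W|\lesssim E+y\,\alpha(H)\sqrt E .$$

*Proof.* Choose $K=F^{-1}(z)$. We have $|\dot z|\le\sqrt E$ and

$$\Big|\frac{d|z|}{dt}\Big|\le\|\sin(\phi-\arg z)\|_\rho\sqrt E\le\sqrt{2(1-|z|)E}.$$

For $|K|\ge1$, the properties of $f_\nu$ give $|\frac d{dt}|K||\lesssim[K]^{3/2}\sqrt E$ and $|\frac d{dt}\arg K|\lesssim\sqrt E$. Using $\vartheta=\arg K+\arg(1-b/K)$ there, and smoothness for $|K|\le1$, we obtain

$$|\dot K|\lesssim[K]^{3/2}\sqrt E,\qquad\min(\ell,1)|\dot\vartheta|\lesssim\sqrt E .\tag{22}$$

*Step 1: $|\mathcal R|\lesssim E$.* Suppose first that $E$ is below a small absolute constant. By Lemma 1(b), $|z-F(H)|\lesssim\sqrt E/[H]$, which is a small fraction of $1-|F(H)|$. Integrating the derivative of $F^{-1}$ along the segment from $F(H)$ to $z$ gives $[K]\asymp[H]$ and $\delta\lesssim\sqrt E$. Now (20) and (22) prove the claim.

Otherwise $E\gtrsim1$. Since $\arg z=\arg K+O(\nu)$, we have $\int_{\mathbb T_-}\rho\le2(1-|z|)\lesssim[K]^{-1}$. Hence $\|\tau_K\|_\rho\lesssim1$ and, by (22), $\int|h|(\rho+\sigma_K)\lesssim\sqrt E$. So (21) gives $|\mathcal R|\lesssim\sqrt E\lesssim E$.

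*Step 2: an approximate primitive of $\beta$.* On the sector $\pm\cos\vartheta>-1/2$, define $\Psi_\pm(K)$ by integrating $\beta$ along a path in two parts. The path follows the curve $\vartheta=\vartheta_\pm(\cdot)$ from $b$ out to radius $\ell$, and then the circle of radius $\ell$, inside the sector, to $K$.

By Stokes' formula and Lemma 2, $\beta-d\Psi_\pm$ is a multiple of $d\ell$ with coefficient $O(\ell e^{-c\ell}\alpha(K))$. On the overlaps of the two sectors, $|\Psi_+-\Psi_-|\lesssim\min(\ell,1)^2$.

Put $\Psi=\chi\Psi_++(1-\chi)\Psi_-$, where $\chi(\vartheta)$ is smooth, equals $1$ for $\cos\vartheta\ge1/4$, and vanishes for $\cos\vartheta\le-1/4$. By (19), $\Psi=O(\ell^2)$, so $\Psi$ is also differentiable at $b$. We have $\alpha\gtrsim1$ where $\chi$ varies. Thus (22) yields

$$\Big|\beta(\dot K)-\frac d{dt}\Psi(K)\Big|\lesssim\min(\ell,1)\,\alpha(K)\sqrt E .$$

The function $\min(\ell,1)\alpha(K)$ is bounded and has local Lipschitz constant $O([K]^{-1})$. In both cases of Step 1 it is therefore at most $y\alpha(H)+C\sqrt E$. The functional $W=\int\psi_K\rho+\Psi(K)$ has the required properties. ∎

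## 5 Reduction of the network dynamics

### 5.1 Torque balance

We now set $H=b+gZ$, so that $x=gR$, and drop the index $k$ inside averages. Put $\mathcal E=\langle E\rangle$, $\mathcal S=\langle S\rangle$ and

$$m(R)=\langle y\rangle,\qquad n(R)=\langle y^2\rangle,\qquad p(R)=\langle\min(x^4,x)\rangle .$$

Each of $m,n,p$ changes by a bounded factor when $R$ does. Averaging (16) and using $\langle gz\rangle=\langle g\rangle Z$ gives

$$\dot{\mathcal F}=-\mathcal E+\nu\mathcal S,\qquad\mathcal F=\langle\mathrm{KL}(\rho|\sigma_b)\rangle-\tfrac12\langle g\rangle R^2 .\tag{23}$$

To prove quiescence it suffices to show $\int_1^\infty\mathcal E\,dt<\infty$ for every solution. Indeed, $\rho_k(t+t')-\rho_k(t)$ then tends weakly to zero for each fixed $t'$. By compactness and continuous dependence, every limit point is stationary.

Define

$$G(Z)=\langle g\bar ZF(b+gZ)\rangle-\langle g\rangle R^2 .$$

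Along a solution, $G=\langle\bar X(F(H)-z)\rangle$. Parts (b) and (c) of Lemma 1 give

$$|G|\lesssim\sqrt{n\mathcal E}+\mathcal E,\qquad|\mathcal S-\operatorname{Im}G|\lesssim\eta\big(\sqrt{n\mathcal E}+\mathcal E\big).\tag{24}$$

By (12),

$$\operatorname{Re}G=R^2v(R)+O(\nu n+bm),\qquad v(R)=\frac{\langle gf(gR)\rangle}{R}-\langle g\rangle,\tag{25}$$

$$\operatorname{Im}G=\nu\langle\Gamma(x)\rangle-b\langle f(x)\rangle\sin\Theta+O\big(\eta(\nu n+bm)\big).\tag{26}$$

Both formulas may be differentiated once by $\partial_\Theta$ or $R\partial_R$. We have $\langle\Gamma(x)\rangle\asymp n$, $\langle f(x)\rangle\asymp m$ and

$$-R^3v'(R)=\langle xf(x)-x^2f'(x)\rangle\asymp p(R).\tag{27}$$

The only possible positive zero of $v$ is $r$.

### 5.2 Pinned amplitudes

Call $R>0$ *pinned* if $am(R)\ge Ln(R)$. At such $R$, (26) shows that

$$\frac{\operatorname{Im}G}{b\langle f(x)\rangle}=-\sin\Theta+O(L^{-1}+\eta)$$

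in the $C^1$ norm with respect to $\Theta$. For large $L$ there are therefore exactly two zeros $\Theta_\pm(R)$, within $\pi/6$ of $0$ and $\pi$. Moreover $|\operatorname{Im}G|\gtrsim bm\,\alpha$, where $\alpha$ is the angular distance from $\Theta$ to these zeros.

Within a factor $2$ of a pinned amplitude we have $|R\partial_R\operatorname{Im}G|\lesssim bm$. So the functions $\Theta_\pm$ are Lipschitz in $\log R$ on the pinned set, with a constant independent of $L$. Extend them to all $R>0$ with the same bounds. If the pinned set is empty, take them equal to $0$ and $\pi$.

Apply Lemma 3 to each class, with $\vartheta_\pm(\ell)=\Theta_\pm(\ell/g)$. All classes share the same value of $\alpha$, and (23) becomes

$$\frac d{dt}\big(\mathcal F-\nu\langle W\rangle\big)\le-\tfrac34\mathcal E+C\nu\alpha\sqrt{n\mathcal E}.\tag{28}$$

If $\mathcal E\ge L^2\nu^2n$, the last term is $O(\mathcal E/L)$. The same holds if $\mathcal E<L^2\nu^2n\le n$ and $R$ is pinned, because then

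$$L\nu n\alpha\le bm\alpha\lesssim|G|\lesssim\sqrt{n\mathcal E}.$$

Fix $L$ so large that the right side of (28) is at most $-\mathcal E/2$ in both cases. We also require $L>\sup_{x>0}(\Gamma/y^2)\cdot\sup_{x>0}(y/f)$.

Call a time *critical* if $R>0$ is not pinned and $\mathcal E<L^2\nu^2n(R)$. A solution with no critical time $t\ge1$ has $\int_1^\infty\mathcal E<\infty$, since $\mathcal F-\nu\langle W\rangle$ is bounded below.

From here on, constants may depend on $\lambda$, and $\eta$ is small in terms of $\lambda$ and $\varepsilon$. At a critical time, (7) gives $p(R)\ge\lambda n(R)$, while (24) and (25) give $R^2|v(R)|\lesssim\nu n(R)$. By (27), $v$ has a zero $r$ with $|R/r-1|\lesssim\nu$. Consequently

$$r>0,\qquad am(r)\lesssim n(r)\lesssim p(r).\tag{29}$$

Condition (29) also holds in case (ii). There $a\le A<Ln(r)/m(r)$, so $r$ is not pinned and (7) applies.

We assume (29) for the rest of the proof. From now on $x,y,m,n,p$ denote their values at $R=r$. Since $n\le m$, we have $a\lesssim1$ and $\eta\lesssim\nu$. Also $bm\lesssim\nu n$ and $a/A\lesssim1$.

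### 5.3 A trapping region

For any $Z_1\in\mathbb C$ put

$$\mathcal K(Z_1)=\langle\mathrm{KL}(\rho|\tilde\sigma_{b+gZ_1})\rangle,\qquad U(Z_1)=\tfrac12\langle g\rangle|Z_1|^2-\Big\langle\log\int\sigma_be^{gZ_1\cdot\mathbf e}\Big\rangle .$$

Completing a square in the definition of $\mathcal F$ gives

$$\mathcal F=\mathcal K(Z_1)+U(Z_1)-\tfrac12\langle g\rangle|Z-Z_1|^2 .\tag{30}$$

Let $U_0(R)=\frac12\langle g\rangle R^2-\langle\log I_0(gR)\rangle$, so that $U_0'=-Rv$. Since

$$\frac{\int\sigma_be^{X\cdot\mathbf e}}{I_0(|X|)}-1=\int(2\pi\sigma_b-1)\Big(\mu_X-\frac1{2\pi}\Big)=O\big(b\min(|X|,1)\big),$$

we have $U(Z)=U_0(R)+O(\nu n(1+R/r))$.

Put $w=R/r-1$ and $\mathcal F_1=\mathcal F-U_0(r)$. By (27), $U_0(R)-U_0(r)\asymp pw^2$ for $|w|\le1/2$. Since $v$ is monotone, the lower bound holds for all $R$. Taking $Z_1=Z$ in (30), we find

$$\mathcal K(Z)+cpw^2\le\mathcal F_1+C\nu n .\tag{31}$$

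Now let $|w|\le1/2$. Equations (24), (25) and (27) give $p|w|\lesssim\sqrt{n\mathcal E}+\mathcal E+\nu n$. Multiplying by $|w|$ and using $n\lesssim p$, we obtain $pw^2\lesssim\mathcal E+\nu n$. With Lemma 1(d) this yields

$$\mathcal F_1\le C(\mathcal E+\nu n).\tag{32}$$

Then (23) and (24) imply

$$\dot{\mathcal F}_1\le-\tfrac12\mathcal E+C\nu^2n\le-c\mathcal F_1+C\nu n .\tag{33}$$

Define $\Omega=\{\mathcal F_1\le\nu^{1/2}n\}$. By (31), $|w|\lesssim\nu^{1/4}$ on $\Omega$. By (33), $\Omega$ is forward invariant. By (32), a solution lies in $\Omega$ at any critical time. For solutions in $\Omega$, (31) and (33) give

$$\int_{t_1}^{t_2}\mathcal E\,dt\lesssim n\big(\nu^{1/2}+\nu^2(t_2-t_1)\big).\tag{34}$$

### 5.4 The collective phase

Consider a solution in $\Omega$, lift $\Theta$ continuously to $\mathbb R$, and put $\Delta=\min(\sqrt{\mathcal E/n},\nu^{1/4})$. Then

$$\langle\|\rho-\sigma_H\|_1^2\rangle\lesssim n\Delta^2 .\tag{35}$$

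The bound by $\mathcal E$ is Lemma 1(a). The bound by $n\nu^{1/2}$ follows from Pinsker's inequality, (31), and Lemma 1(d) applied to $\rho=\sigma_H$.

By (25) and (27), for each $\Theta$ the function $\operatorname{Re}G/R^2$ has $R$-derivative $\asymp-p/r^3$ on $[r/2,2r]$. It has a unique zero $r_*(\Theta)$ there, and $|r_*-r|+|r_*'|\lesssim\nu r$. Put $Z_*(\theta)=r_*(\theta)e^{i\theta}$. By (24) and the bound on $w$, we have $|Z-Z_*(\Theta)|\lesssim r\Delta$.

The hubs can move $\Theta$ quickly, so we use a different phase. Let

$$Y=\frac{\langle y\,(z-F(b))\rangle}{n},\qquad Y_*(Z)=\frac{\langle y\,(F(b+gZ)-F(b))\rangle}{n}.$$

Then $|\dot Y|\le\sqrt{\mathcal E/n}$, and $Y=Y_*(Z)+O(\Delta)$ by (35).

By (13), $|Y_*|\asymp1$ on the annulus $r/2\le R\le2r$. Also, $\theta\mapsto\arg Y_*(Z_*(\theta))$ is $O(\nu)$-close to the identity in $C^1$. Define $\theta(t)$, close to $\Theta(t)$, by $\arg Y_*(Z_*(\theta))=\arg Y$. It follows that

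$$|\dot\theta|\lesssim\sqrt{\mathcal E/n},\qquad|\theta-\Theta|+|Z-Z_*(\theta)|/r\lesssim\Delta .$$

Apply Lemma 2 to each class with $K=b+gZ_*(\theta)$. Here $\delta\lesssim y\Delta$ and $|\dot K|\lesssim x|\dot\theta|$. Using $\min(E/[K],1)\le\sqrt{E/[K]}$ in (20), we get $|\mathcal R|\lesssim E+y^2\mathcal E/n$. Averaging gives

$$\dot\Xi=\mathcal S+O(\mathcal E),\qquad\Xi=\Xi_0(\theta)+\Big\langle\int\psi_K\rho\Big\rangle,\qquad\Xi_0(\theta)=\int_0^\theta\langle\beta(\partial_\theta K)\rangle .\tag{36}$$

By (19), $|\int\psi_K\sigma_H|\lesssim y^2\Delta$. Together with (35), this shows $\Xi=\Xi_0(\theta)+O(n\Delta)$.

Next we compute $\Xi_0'$. Rotating $K$ translates $\sigma_K$, so

$$\beta(iK)=\int\psi_K'\sigma_K=2\pi\int\tau_b\sigma_K-4\pi^2j(\sigma_K).$$

At $\nu=b=0$ this equals $\Gamma(|K|)$. At $K=b+X$ we claim that

$$\beta(iX)=\Gamma(|X|)+O\big(\eta\min(|X|,1)^2\big).$$

For $|X|\ge1$ this follows from the formula for $\beta(iK)$ and from $\beta(ib)=O(b)$. For $|X|\le1$ it holds because $\beta(iX)$ is smooth in $(X,\nu,b)$ and vanishes to second order at $X=0$.

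By (19), the radial part of $\partial_\theta K$ contributes $O(\nu y^2)$. Hence $\Xi_0'=\langle\Gamma(x)\rangle(1+O(\nu))$.

The variable $\xi=\Xi_0^{-1}(\Xi)$ therefore satisfies $\xi=\Theta+O(\nu^{1/4})$. By (24), (26) and (36),

$$\dot\xi=\nu\Big(1-\frac aA\sin\Theta\Big)+O\big(\nu^{5/4}+\mathcal E/n\big).$$

We integrate, use (34), and return to the time variable of (3). The result is

$$\Theta(t_2)-\Theta(t_1)=\int_{t_1}^{t_2}\Big(1-\frac aA\sin\Theta\Big)dt+O\big(\nu^{1/4}(1+t_2-t_1)\big).\tag{37}$$

### 5.5 Proof of Theorem 2

(i) By Section 5.2, only solutions with a critical time remain to be treated. These enter $\Omega$ and stay there.

Since $a/A\ge1+\varepsilon$, the integrand in (37) is at most $-\varepsilon/2$ on an interval around $\pi/2$ whose length depends only on $\varepsilon$. For small $\nu$, (37) forbids an upward crossing of this interval or of its $2\pi$-translates. So $\Theta$ is bounded above, and with it $\Xi$.

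By (23) and (36), $\frac d{dt}(\mathcal F-\nu\Xi)\le-\mathcal E/2$ in the scaled time. Since $\mathcal F-\nu\Xi$ is bounded below, $\int_1^\infty\mathcal E<\infty$.

(ii) Let $\mathcal C$ be the set of tuples of $L^2$ probability densities with $\mathcal K(r)\le\nu^{1/2}n/2$. It is nonempty, closed and convex. By (30) with $Z_1=r$, it is contained in $\Omega$. On $\mathcal C$, Pinsker's inequality gives $Y=Y_*(r)+O(\nu^{1/4})$. We may therefore choose the lift with $\Theta(0)=O(\nu^{1/4})$.

Let $T_0=2\pi(1-a^2/A^2)^{-1/2}$ be the rotation period of $\dot\Theta=1-(a/A)\sin\Theta$. By (37) and Gronwall's inequality, every solution starting in $\mathcal C$ satisfies

$$\Theta(T_0-\varepsilon)<2\pi<\Theta(T_0+\varepsilon).$$

Let $\Pi$ and $\Pi'$ be the nearest-point projections onto $\mathcal C$ and onto $[T_0-\varepsilon,T_0+\varepsilon]$. On the product of these two sets, the map

$$(\rho(0),T)\mapsto\big(\Pi\rho(T),\ \Pi'(T+2\pi-\Theta(T))\big)$$

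is continuous and has relatively compact range. Schauder's theorem provides a fixed point. The strict inequalities above exclude the two endpoint values of $T$, so $\Theta(T)=2\pi$.

At time $T$, which is $T/\nu$ in the scaled time, (33) gives $\mathcal F_1\le C\nu n$. Then (31) gives $pw^2\lesssim\nu n$. The mean field $Z(T)$ is real and positive, and $\langle g\rangle r^2=\langle xf(x)\rangle\le n+p\lesssim p$. Thus (30) with $Z_1=r$ yields $\mathcal K(r)\lesssim\nu n$ at time $T$.

It follows that $\rho(T)\in\mathcal C$, so $\rho(T)=\Pi\rho(T)=\rho(0)$. This periodic solution lies in $\Omega$ and has the stated properties. ∎

## 6 Results: regular, binary and scale-free networks

It is convenient to use $s=\kappa r/D$ as the parameter:

$$D(s)=\kappa\,\frac{\langle kf(sk)\rangle}{s\langle k\rangle},\qquad A(s)=\frac{\langle\Gamma(sk)\rangle}{\langle f(sk)\rangle}.\tag{38}$$

As $s$ runs from $0$ to $\infty$, the noise $D(s)$ decreases strictly from $D_K$ to $0$.

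### 6.1 Regular networks

For a single degree, $A=\Gamma(x)/f(x)$ with $x=sk$, which is the case treated in [6]. This ratio vanishes at $x=0$ and behaves like $1+1/(2x)$ at infinity. It therefore attains a maximum

$$a_*=\max_{x>0}\frac{I_0(x)^2-1}{I_0(x)I_1(x)}>1$$

at some point $x_*$. Numerically, $a_*\approx1.19$.

**Corollary 1.** *If $a>a_*$, there is a noise level, depending only on $a$, above which every network is quiescent at every coupling. If $0<a<a_*$, then at every sufficiently large $D$ a regular network has a nonconstant periodic solution for some $\kappa$.*

*Proof.* Since $\Gamma\le a_*f$, we have $A\le a_*$ for every $P$. Equality holds for a regular network with $sk=x_*$. Apply Theorem 1. ∎

### 6.2 Binary networks and further degree classes

At strong noise, heterogeneity thus cannot raise the largest admissible excitability. It can, however, multiply the number of transitions.

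**Corollary 2.** *Let $0<a<a_*$ and $q\ge1$. There is a distribution with $q$ degrees that has the following property for all sufficiently large $\kappa$. There are noise levels*

$$D^{(1)}<\tilde D^{(1)}<\dots<D^{(q)}<\tilde D^{(q)}$$

*such that the network has a nonconstant periodic solution at each $D^{(l)}$ and is quiescent at each $\tilde D^{(l)}$.*

*Proof.* Take $k_l=M^{3l}$ and $P(k_l)\propto M^{-2l}$ for $l=1,\dots,q$, with $M$ a large integer.

At $s_l=x_*/k_l$, the other classes contribute $O(P(k_l)/M)$ to both averages in $A$. Hence $A(s_l)\to a_*$ as $M\to\infty$.

At $\tilde s_l=1/(Mk_l)$ we have $\langle\Gamma\rangle\lesssim P(k_l)/M^2$ and $\langle f\rangle\gtrsim P(k_l)/M$. Hence $A(\tilde s_l)\to0$.

For large $M$ these values are ordered as $s_1>\tilde s_1>s_2>\dots>\tilde s_q$. By (38), the corresponding noise levels are proportional to $\kappa$. Theorem 1 therefore applies to all of them once $\kappa$ is large. ∎

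In particular, on a suitable binary network, increasing the noise can stop all collective oscillation and then restart it.

### 6.3 Scale-free networks

We return to the question of the introduction. At $a=0$ a bounded threshold requires a bounded second moment. For $a>0$, any bounded moment of order greater than one is enough.

**Corollary 3.** *If $a>0$ and $\langle k^{1+\omega}\rangle\le M$ for some $\omega\in(0,1]$, then for every $\kappa$*

$$D_c\le\max\Big\{D_0(a,\tfrac12),\ \kappa,\ \kappa\,(4M/a)^{1/\omega}\Big\}.$$

*In particular, for power laws with any exponent $\gamma>2$, the critical noise is bounded independently of the cutoff.*

*Proof.* Let $D$ exceed the right side. If $r=0$, then $A=0$. Otherwise $s\le\kappa/D\le1$, so $\langle f(sk)\rangle\ge f(s)\ge sf(1)>0.4\,s$. From $I_0(x)\le e^{x^2/4}$ we get $\Gamma(x)\le\min(x^2,1)\le x^{1+\omega}$. Hence $A\le2.5\,Ms^\omega<2a/3$. In both cases Theorem 1(i) applies with $\varepsilon=1/2$. ∎

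The divergence of (1) is recovered only as $a\to0$. Let $P_\infty(k)=C_0k^{-\gamma}$ for integers $k\ge k_0$, with $2<\gamma<3$ and mean $\bar k$. Put

$$B_1=\frac{2C_0}{\bar k}\int_0^\infty x^{-\gamma}\,\Gamma(x)\,dx,\qquad B_2=\frac{C_0}{\bar k}\int_0^\infty x^{1-\gamma}f(x)\,dx .$$

**Corollary 4.** *Let $P$ be $P_\infty$ conditioned on $k\le k_{\max}$, and fix $\kappa$. As $a\to0$, both $\liminf_{k_{\max}\to\infty}D_c$ and $\limsup_{k_{\max}\to\infty}D_c$ are asymptotic to*

$$\kappa B_2\Big(\frac{B_1}a\Big)^{(3-\gamma)/(\gamma-2)} .$$

*Proof.* Constants here may depend on $\gamma$ and $k_0$. We first verify (7), with $\lambda$ independent of $a$, in three ranges of $s$.

- If $s\ge1/(2k_0)$, then $\min(x^4,x)\ge1/16$, so the second alternative holds.
- If $1/k_{\max}\le s\le1/(2k_0)$, then $\langle y^2\rangle\lesssim s^{\gamma-1}$. The degrees between $1/(2s)$ and $1/s$ give $\langle\min(x^4,x)\rangle\gtrsim s^{\gamma-1}$, so the second alternative holds again.
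- If $s\le1/k_{\max}$, then $\langle y^2\rangle/\langle y\rangle\lesssim k_{\max}^{2-\gamma}$. The first alternative holds once $k_{\max}$ is large in terms of $a$.

As $k_{\max}\to\infty$, the functions in (38) converge to their counterparts $D_\infty$ and $A_\infty$ for $P_\infty$. The convergence of $A$ is uniform on $(0,1]$, because $\Gamma(sk)/s$ and $f(sk)/s$ are at most $k$, while $\langle f(sk)\rangle/s\ge f(1)$.

As $s\to0$, dominated convergence gives $\sum_kP_\infty(k)f(sk)\sim s\bar k/2$. The other two averages in (38) are Riemann sums. Hence

$$A_\infty(s)\sim B_1s^{\gamma-2},\qquad D_\infty(s)\sim\kappa B_2s^{\gamma-3}.$$

Put $s_a=(a/B_1)^{1/(\gamma-2)}$ and fix $\delta\in(0,1)$. There is $\varepsilon>0$, depending on $\delta$ but not on $a$, such that for small $a$ and then large $k_{\max}$,

$$(1+\varepsilon)A(s)\le a\quad\text{for all }s\le(1-\delta)s_a,\qquad(1-\varepsilon)A\big((1+\delta)s_a\big)\ge a .$$

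For small $a$, all the corresponding noise levels exceed $(1+a)D_1(\lambda,\varepsilon)$. Theorem 2 then gives

$$D\big((1+\delta)s_a\big)\le D_c\le D\big((1-\delta)s_a\big).$$

Let $k_{\max}\to\infty$, then $a\to0$, and finally $\delta\to0$. ∎

## 7 Conclusion

At strong noise, the collective dynamics of the mean-field equation is governed by the single number $A$ in (6). Outside an arbitrarily thin margin around $a=A$, the network has a rotating periodic solution if $a<A$ and is quiescent if $a>A$. The noise level beyond which this holds does not depend on the degree distribution or the coupling.

This uniformity shows that the unlimited noise tolerance of scale-free networks requires exactly uniform rotation. For every $a>0$ the critical noise is finite, even when each isolated element oscillates. The same criterion gives a ceiling on the excitability at strong noise, and it produces repeated windows of oscillation when the degrees are widely separated.

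We have not estimated $D_0$ numerically, so the theorems do not locate the weak-noise Hopf curves computed in [2]. Nor do they determine the bifurcations inside the margin, or the uniqueness and stability of the periodic solution. All statements concern the mean-field equation (3). Its accuracy for finite sparse graphs is a separate question.

## References

1. S. Shinomoto, Y. Kuramoto, Prog. Theor. Phys. **75**, 1105 (1986).
2. B. Sonnenschein, M. A. Zaks, A. B. Neiman, L. Schimansky-Geier, *Excitable elements controlled by noise and network structure*, Eur. Phys. J. Special Topics **222**, 2517 (2013); arXiv:1305.0197.
3. B. Sonnenschein, L. Schimansky-Geier, Phys. Rev. E **85**, 051116 (2012).
4. T. Ichinomiya, Phys. Rev. E **70**, 026116 (2004).
5. T. Peron et al., *On the onset of synchronization of Kuramoto oscillators in scale-free networks*, arXiv:1905.02256.
6. G. Giacomin, K. Pakdaman, X. Pellegrin, C. Poquet, *Transitions in active rotator systems: invariant hyperbolic manifold approach*, SIAM J. Math. Anal. **44**, 4165 (2012); arXiv:1106.0758.
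7. J. Hindes, C. R. Myers, *Driven synchronization in random networks of oscillators*, arXiv:1503.00176.
8. B. Sonnenschein et al., *Cooperative behavior between oscillatory and excitable units: the peculiar role of positive coupling-frequency correlations*, arXiv:1404.6980.
9. Y. Kobayashi, H. Kori, *Synchronization failure caused by interplay between noise and network heterogeneity*, arXiv:1605.08980.
10. C. Maes, K. Netočný, J. Stat. Phys. **154**, 188 (2014).
11. J. M. R. Parrondo, Phys. Rev. E **57**, 7297 (1998).
12. T. Sagawa, H. Hayakawa, Phys. Rev. E **84**, 051110 (2011); arXiv:1109.0796.
13. B. Muckenhoupt, Studia Math. **44**, 31 (1972).
14. D. Bakry, I. Gentil, M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).
15. O. Shisha, B. Mond, *Bounds on differences of means*, in *Inequalities* (Academic Press, 1967).
16. F. W. J. Olver, *Asymptotics and Special Functions* (Academic Press, 1974), Chapter 7.
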